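# Do Adversarial Erasures Make Genome Assembly Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular genome that is determined by its error-free length-$L$ substrings can be assembled from them efficiently. We ask whether this remains true when an adversary may erase up to $D$ symbols in each read and up to $D$ copies of each base. For this model, Shomorony, Courtade and Tse proved that reads longer than a critical length $\tilde\ell_{\rm crit}$ determine the genome, by an argument that gives no efficient assembler. We give a deterministic assembler that succeeds whenever $L>\tilde\ell_{\rm crit}$, in time polynomial in the genome length, $L$ and $D$. The inequality must be strict. For every fixed $D\ge1$, unless NP = RP, no polynomial-time assembler handles all genomes with $L=\tilde\ell_{\rm crit}$, even among those determined by their reads under every erasure pattern. For fixed $D\ge 9$, worst-case assembly remains hard in the same sense when the reads are at least $D/9$ times as long as unique reconstruction requires.

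## I. Introduction

An assembler receives overlapping fragments of a genome, called reads, and must recover the genome without knowing where they came from. It can fail because several genomes explain the reads, or because the one genome that does is too difficult to find.

When the reads are error-free and one starts at every position, only the first obstacle exists. An Eulerian cycle in the de Bruijn graph recovers the genome whenever the reads determine it [1], [2]. Efficient algorithms also come close to the information-theoretic limits for randomly located error-free reads [3], [4]. It is natural to ask whether sufficient information still makes assembly easy once the reads contain errors.

Shomorony, Courtade and Tse [5] introduced a model in which this question can be posed for each individual genome. An adversary erases at most $D$ symbols per read and at most $D$ copies of each base. They showed that a genome $\mathbf s$ is determined by its reads if their length $L$ exceeds
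$$\tilde\ell_{\rm crit}(\mathbf s,D)=\min_{k\ge \ell_{\rm crit}(\mathbf s)}\big[k+D\cdot M_{\mathbf s}(D,k+1)\big].\tag{1}$$
Here $\ell_{\rm crit}$ is the noiseless threshold and $M_{\mathbf s}$ counts approximate repeats. Their proof begins with a consistent arrangement of all the reads and shows that it spells $\mathbf s$. It does not say how to find one. Even trying every completion of a single read takes $4^D$ steps, and $D$ ranges from 30 to 450 in their examples.

We show that (1) is an exact boundary for worst-case computation in this model. Whenever $L>\tilde\ell_{\rm crit}$, the genome can be assembled in polynomial time, with an exponent independent of $D$ and of the repeat structure. At $L=\tilde\ell_{\rm crit}$, assembly is NP-hard under randomized reductions, already for $D=1$ and for genomes that no erasure pattern makes ambiguous. For $D\ge9$, hardness also occurs with reads $D/9$ times as long as uniqueness requires. The hard genomes are constructed, and we make no hardness claim about natural ones.

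Efficient assemblers for worst-case errors have been studied under stronger assumptions on the sequence. Ganguly, Mossel and Rácz [6] reconstruct a random genome approximately from adversarially edited reads. Gabrys and Milenkovic [7] and Marcovich and Yaakobi [8] reconstruct coded strings. For instance, [8, Thm. 16] assumes that all substrings of a given length are far apart, which corresponds to $M_{\mathbf s}=1$. Our assembler allows any repeats that (1) allows.

The closest hardness result we know is that of Błażewicz and Kasprzak [9], who treat spectra with missing or spurious words, including instances promised to have one solution. In our instances no read is missing or spurious, no symbol is wrong, and uniqueness holds for all admissible erasure patterns.

## II. Problem Setting

### A. Reads and Erasures

We use the model of [5]. A genome $\mathbf s$ is a circular sequence of length $G$ over a four-letter alphabet $\Sigma$, considered up to rotation. A *$K$-mer* is a substring of length $K$. The *$K$-spectrum* is the multiset of the $G$ $K$-mers, one for each starting position.

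A read set $\mathcal R_{L,D}(\mathbf s)$ is obtained from the $L$-spectrum by replacing some symbols with an erasure $\varepsilon$, subject to two constraints:

- (a) no read contains more than $D$ erasures;
- (b) no base of $\mathbf s$ is erased more than $D$ times.

A circular sequence $\mathbf t$ of length $G$ is *consistent* with a read set if it can produce that multiset under (a) and (b). We call $\mathbf s$ *$(L,D)$-identifiable* if, for every choice of $\mathcal R_{L,D}(\mathbf s)$, it is the only consistent sequence.

Deleting the last symbol of each read preserves (a) and (b), so identifiability is monotone in $L$. Let $\ell^*(\mathbf s,D)$ be the least $L$ for which it holds, or $\infty$ if there is none. An *assembler* receives the reads and $D$, and must output $\mathbf s$ for every admissible erasure pattern.

**Question 1.** *Which read lengths allow a polynomial-time assembler? Does $L\ge\ell^*(\mathbf s,D)$ suffice?*

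### B. Windows and Piles

Fix $K\le L$ and put $W=L-K+1$. Each read has $W$ substrings of length $K$, which we call *windows*. We regard the $GW$ windows as distinct objects, even when some are equal as strings. Two strings of equal length are *compatible* if they agree wherever neither is erased.

Let $\mathbf t$ be consistent with the reads, and fix a way in which it produces them. Each window is then an erased copy of the $K$-mer at one position of $\mathbf t$. The $W$ windows belonging to a position form its *pile*. Each consistent sequence thus partitions the same windows into $G$ piles. By (a), a window has at most $D$ erasures. By (b), each coordinate is erased in at most $D$ windows of a pile.

## III. Known Conditions for Unique Assembly

The noiseless threshold $\ell_{\rm crit}(\mathbf s)$ is the number such that the $K$-spectrum determines $\mathbf s$ exactly when $K>\ell_{\rm crit}(\mathbf s)$. It can be expressed through the interleaved repeats of $\mathbf s$ [1], [2], [5].

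We need two standard facts. If $K>\ell_{\rm crit}(\mathbf s)$, every Eulerian cycle in the de Bruijn multigraph of the $K$-spectrum spells $\mathbf s$. If no $(K-1)$-mer repeats, then every $K$-mer has just one possible successor, so $K>\ell_{\rm crit}(\mathbf s)$.

Let $M_{\mathbf s}(D,K)$ be the largest number of positions of $\mathbf s$ whose $K$-mers lie in one Hamming ball of radius $D$. This completes the definition (1).

**Theorem 1** ([5]). *If $L>\tilde\ell_{\rm crit}(\mathbf s,D)$, then $\mathbf s$ is $(L,D)$-identifiable.*

## IV. Main Results

Our first result attains the whole range of Theorem 1 efficiently. The assembler is not told $\ell_{\rm crit}$, $M_{\mathbf s}$ or the minimizing $k$.

**Theorem 2.** *A deterministic assembler recovers $\mathbf s$ whenever $L>\tilde\ell_{\rm crit}(\mathbf s,D)$. It uses $O(G^3L^4)$ arithmetic operations on numbers with polynomially many bits.*

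One symbol less per read changes the answer. The hardness statements below also cover randomized assemblers that succeed with probability at least $1/2$.

**Theorem 3.** *Fix $D\ge1$. Unless NP = RP, no polynomial-time assembler recovers every $(L,D)$-identifiable genome with $L=\tilde\ell_{\rm crit}(\mathbf s,D)$.*

Thus $L\ge\ell^*$ does not suffice. The next result shows that no constant multiple of $\ell^*$ suffices for all $D$.

**Theorem 4.** *Fix $D\ge9$. Suppose that the assembler is also given a length $\ell$ such that $\mathbf s$ is $(\ell,D)$-identifiable and has no repeated $(\ell-1)$-mer.*

1. *A polynomial-time assembler handles all such instances with $L\ge(D+1)\ell$.*
2. *Unless NP = RP, none handles all such instances with $L\ge D\ell/9$.*

Part 1 is elementary, and shows that part 2 has the right order in $D$ for this class of genomes. For $K=\ell$, a pile has more than $D\ell$ windows and at most $D\ell$ erasures, so one of its windows is intact. The distinct intact windows are therefore exactly the $\ell$-spectrum, from which $\mathbf s$ is recovered as in Section III.

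The same constructions show that the noiseless characterization by repeats has no efficiently computable counterpart under erasures, unless P = NP.

**Corollary 1.** *For fixed $D\ge1$, deciding from $\mathbf s$ and $L$ whether $\mathbf s$ is $(L,D)$-identifiable is coNP-hard. For fixed $D\ge9$, unless P = NP, no polynomial-time algorithm given $\mathbf s$ always returns a value between $\ell^*(\mathbf s,D)$ and $(D/9)\,\ell^*(\mathbf s,D)$.*

Theorem 2 is proved in Section V and the hardness statements in Section VI.

## V. Efficient Spectrum Error Correction

Following [5], we first recover an error-free spectrum of shorter words. Our procedure also detects whether it has succeeded.

**Theorem 5.** *Given $\mathcal R_{L,D}(\mathbf s)$, $D$ and $K\le L-D$, one can, in $O(G^3L^3)$ arithmetic operations, either output the $K$-spectrum of $\mathbf s$ or declare failure. An output spectrum is always correct, and failure does not occur if*
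$$W=L-K+1>D\cdot M_{\mathbf s}(D,K).\tag{2}$$

To obtain Theorem 2, run this procedure for every $K$ and keep the largest $K$ at which it succeeds. If $L>\tilde\ell_{\rm crit}$ and $k$ is a minimizer in (1), then (2) holds for $K=k+1$. The retained $K$ therefore exceeds $\ell_{\rm crit}(\mathbf s)$, and an Eulerian cycle gives $\mathbf s$.

Theorem 5 rests on two lemmas. The first is a local form of the counting in [5, Lemma 1]. For $x\in\Sigma^K$, let $m(x)$ be its multiplicity in $\mathbf s$, and let $N(x)$ be the number of windows compatible with $x$.

**Lemma 1.** *With $M=M_{\mathbf s}(D,K)$,*
$$W\,m(x)\le N(x)\le W\,m(x)+D\,(M-m(x)).$$

*Proof.* Each occurrence of $x$ contributes its whole pile. Consider a position whose $K$-mer is $y\ne x$. A window in its pile is compatible with $x$ only if it erases every coordinate where $x$ and $y$ differ. At most $D$ windows of the pile do so, and none does unless $d_H(x,y)\le D$. At most $M-m(x)$ such positions are within that distance of $x$. ∎

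Under (2), we get $m(x)=\lfloor N(x)/W\rfloor$. It remains to find a short list of words on which to evaluate this formula. We grow candidates one letter at a time and prune them, as in population recovery [10]. The pruning uses a score that depends on the current candidates.

Let $j\le K$ and let $Y\subseteq\Sigma^j$ be nonempty. For $y\in Y$, let $n_i(y)$ count the members of $Y$ that share the first $i$ letters of $y$, and put $p_i(y)=n_i(y)/n_{i-1}(y)$. Then
$$0<p_i(y)\le1,\qquad \prod_{i=1}^j p_i(y)=\frac1{|Y|}.\tag{3}$$
Define
$$S_Y(y)=\sum_{u}\ \prod_{i\le j:\ u[i]=\varepsilon}p_i(y),$$
where $u$ ranges over the windows whose first $j$ symbols are compatible with $y$. An erasure lowers the score only to the extent that competing candidates could fill it differently. Put $\delta=D/W<1$.

**Lemma 2.** *We have $\sum_{y\in Y}S_Y(y)\le GW$. If $y\in Y$ is a prefix of a $K$-mer of some consistent sequence, then $S_Y(y)\ge W|Y|^{-\delta}$.*

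We prove Lemma 2 after showing how it is used.

*Proof of Theorem 5.* Suppose first that $W\ge2D$, so $\delta\le1/2$. Let $X_0$ consist of the empty word. For $j=1,\dots,K$, let $Y$ contain the four one-letter extensions of each word in $X_{j-1}$, and set
$$X_j=\{y\in Y: S_Y(y)\ge W|Y|^{-\delta}\}.$$
By Lemma 2 and induction, $X_j$ contains the length-$j$ prefix of every $K$-mer of $\mathbf s$. The same lemma gives
$$|X_j|\le G|Y|^\delta\le G\sqrt{4|X_{j-1}|},$$
so $|X_j|\le4G^2$ for all $j$.

For $x\in X_K$, compute $\hat m(x)=\lfloor N(x)/W\rfloor$. Output these multiplicities if they sum to $G$, and declare failure otherwise. By Lemma 1, $\hat m\ge m$ on $X_K$, and $m$ sums to $G$ there. Hence an output is always correct. Under (2) we have $\hat m=m$, so the procedure succeeds.

Each of the $K$ rounds compares at most $16G^2$ candidates with $GW$ windows, at $O(K)$ operations per pair. The terms of a score have the common denominator $\prod_i n_{i-1}(y)$. The threshold can be tested exactly by raising both sides to the power $W$. All numbers therefore have polynomially many bits.

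Now suppose that $D<W<2D$. Form the graph that joins compatible windows, in $O(G^2L^3)$ operations. Each pile of $\mathbf s$ is a clique. If the graph has exactly $G$ components, they are the piles, and each reveals its $K$-mer because $W>D$. Otherwise declare failure.

In this range, (2) forces $M_{\mathbf s}(D,K)=1$. Windows in different piles are then incompatible, since a common completion would lie within distance $D$ of both $K$-mers. So the procedure succeeds under (2). ∎

Lemma 2 also limits ambiguity without any assumption on repeats.

**Corollary 2.** *For any read set and any $K\le L-D$, all consistent sequences together contain at most $G^{1/(1-\delta)}$ distinct $K$-mers.*

Indeed, if $Y$ is the set of these $K$-mers, the lemma gives $|Y|\cdot W|Y|^{-\delta}\le GW$. When every pile has the same erasure patterns, such a bound follows from Shearer's inequality [11], which also underlies size bounds for database joins [12]. Here the adversary may choose different patterns in every pile.

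*Proof of Lemma 2.* Fix a window $u$ and generate a word from left to right. Where $u$ has a letter, copy it. Where $u$ has an erasure, draw the next letter of a uniform member of $Y$, conditioned on the prefix generated so far. Stop if the current word is not a prefix of any member of $Y$.

The probability of producing $y\in Y$ is exactly the contribution of $u$ to $S_Y(y)$. Each window thus contributes at most 1 in total, which proves the first assertion.

For the second, keep only the $W$ windows in the pile of a $K$-mer that begins with $y$. Let $e_i\le D$ be the number of them that erase coordinate $i$. The inequality of arithmetic and geometric means, together with (3), gives
$$S_Y(y)\ge W\prod_{i\le j}p_i(y)^{e_i/W}\ge W\prod_{i\le j}p_i(y)^{\delta}=W|Y|^{-\delta}.\qquad∎$$

## VI. Hardness of Assembly

### A. Encoding Boolean Constraints in Reads

A *system* consists of $n$ Boolean variables, a permutation $\pi$ of them, and triples of literals called *clauses*. Each variable occurs exactly once among the clauses. An assignment $\sigma$ is a *solution* if every variable $v$ has the same value as $\pi(v)$ and every clause has exactly one true literal.

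**Lemma 3.** *A Boolean circuit can be converted in polynomial time into a system whose solutions correspond bijectively to its satisfying inputs. The bijection is efficiently computable in both directions.*

*Proof.* Use AND gates and negated literals. For a gate $c=a\wedge b$, introduce fresh variables $p,q,r$ and the clauses $(\bar a,c,p)$, $(\bar b,c,q)$, $(p,q,r)$. They say that $a=c+p$, $b=c+q$ and $p+q+r=1$. For each $a,b$ these equations have exactly one Boolean solution, and it has $c=a\wedge b$.

For the output literal $o$, add $(o,f,f)$ with $f$ fresh, which forces $o=1$ and $f=0$. Add $(v,\bar v,f)$ for each input $v$, so that every input occurs. Finally, give each occurrence its own variable, and let $\pi$ cycle through the occurrences of each original variable. ∎

An *encoding* of a system consists of lengths $\ell\le L$, a multiset $\mathcal R$ of reads of length $L$, and a genome $\mathbf s(\sigma)$ for each solution $\sigma$, such that:

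- **(E1)** $\ell$, $L$ and $\mathcal R$ are computable in polynomial time from the system alone. Given the system, $\sigma$ and $\mathbf s(\sigma)$ are computable from each other in polynomial time.
- **(E2)** Each $\mathbf s(\sigma)$ is consistent with $\mathcal R$.
- **(E3)** A sequence consistent with any read set $\mathcal R_{\ell,D}(\mathbf s(\sigma))$ equals $\mathbf s(\sigma')$ for some solution $\sigma'$.

**Lemma 4.** *For fixed $D\ge1$, every system has an encoding with $\ell=L\ge\tilde\ell_{\rm crit}(\mathbf s(\sigma),D)$ for all solutions $\sigma$.*

**Lemma 5.** *For fixed $D\ge9$, every system has an encoding with $L\ge D\ell/9$ in which no $\mathbf s(\sigma)$ has a repeated $(\ell-1)$-mer.*

*Proof of Theorem 3 and of part 2 of Theorem 4.* By the theorem of Valiant and Vazirani [13], NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying input of every circuit that has exactly one.

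Convert such a circuit into a system with unique solution $\sigma$, and compute $\mathcal R$. By (E2), this is a read set of $\mathbf s(\sigma)$. By (E3), that genome is $(\ell,D)$-identifiable. Assembling it reveals the satisfying input. With Lemma 5, this proves part 2 of Theorem 4.

With Lemma 4, either $L=\tilde\ell_{\rm crit}$ or $L>\tilde\ell_{\rm crit}$. Run both the supposed assembler for the first case, cut off at its time bound, and the assembler of Theorem 2. Checking their outputs against the circuit finds the satisfying input. This proves Theorem 3. ∎

*Proof of Corollary 1.* Given a circuit $\Phi(x)$, form
$$\Phi'(w,x)=(w\wedge\Phi(x))\vee(\bar w\wedge[x=0]).$$
Let $\sigma$ be the solution corresponding to the all-zero input, and compute $\mathbf s(\sigma)$. If $\Phi$ is unsatisfiable, then $\sigma$ is the only solution, and $\ell^*\le\ell$ by (E3). Otherwise two different genomes are consistent with $\mathcal R$, so $\ell^*>L$. Lemmas 4 and 5 give the two assertions. ∎

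For the constructions, write $\Sigma=\{0,1,2,\#\}$. A *label* is $\#$ followed by a binary word of a fixed length, and a *tag* is a concatenation of $2D+1$ labels. The labels in a tag are distinct, and different tags share no label. The symbol $\#$ is used nowhere else. Labels of logarithmic length provide polynomially many tags.

Tags fix alignments. Let $w,w'$ be substrings of equal length, taken from sequences built in this way, with $d_H(w,w')\le2D$. If $w$ contains a tag, then one of its labels is unchanged in $w'$. Hence *$w'$ contains the same tag at the same offset*.

### B. Hardness at the Critical Read Length

We prove Lemma 4. Each variable is stored as the parity of four bits, and the erasures ensure that no read shows all four.

**Blocks.** Give each variable $v$ three tags $T_v,T'_v,T''_v$, each of length $\tau$. Put $E=2D+1$ and $u=\tau+3E+4D$. For bits $a$, $b=(b_1,b_2)$ and $c$, define the following words, where exponents denote repetition:
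$$\begin{aligned}
P_v(a,b)&=T_v\,a^E\,b_1^E\,b_2^E &&(\textit{entry}),\\
C_v(a,b,c)&=a\,0^u\,T'_v\,b_1^D\,b_2^D\,0^u\,c &&(\textit{core}),\\
Q_v(b,c)&=b_1^E\,b_2^E\,c^E\,T''_v &&(\textit{exit}).
\end{aligned}$$
A *block* is a word
$$P_v(a,b)\ 0^{4D}\ C_v(a,b,c)\ 0^{4D}\ Q_v(b,c).$$
Let $K=2u+\tau+2D+2$ be the length of a core. Set $\ell=L=K-1+4D$, so that $W=4D$.

For any assignment $\sigma$, take for each $v$ the eight blocks with
$$a+b_1+b_2+c\equiv\sigma_v\pmod 2.$$
For fixed $(v,b)$, two of these blocks match two entries to two exits. We call this pair a *crossing*. Changing $\sigma_v$ swaps the matching at all four crossings of $v$.

**Connections.** List every clause twice and every pair $(v,\overline{\pi(v)})$ once. The solutions are the assignments that make exactly one literal true in each listed constraint. Every variable occurs four times in the list, and we assign one of its crossings to each occurrence.

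At each crossing, call one entry and one exit *main* and the other two *side*. Choose them so that the main entry is matched to the main exit exactly when the assigned literal is false.

Order the crossings constraint by constraint, and connect each main exit to the next main entry, cyclically. For a constraint with crossings $\chi_1,\dots,\chi_r$ in this order, connect the side exit of $\chi_{i+1}$ to the side entry of $\chi_i$. Also connect the side exit of $\chi_1$ to the side entry of $\chi_r$. Concatenating blocks along these connections gives a collection $\mathbf s(\sigma)$ of circular sequences.

**Claim 1.** *$\mathbf s(\sigma)$ is a single circular sequence if and only if $\sigma$ is a solution.*

*Proof.* If a constraint has no true literal, its side connections form a separate cycle. If it has several, choose true ones at $\chi_i,\chi_{i'}$ with $i<i'$ and none between them. The main connections from $\chi_i$ to $\chi_{i'}$ and the side connections back form a cycle, which misses the side connection from $\chi_1$ to $\chi_r$. If each constraint has exactly one true literal, each side loop is spliced once into the main loop, giving one cycle. ∎

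**Claim 2.** *For every assignment $\sigma$, no $(K-1)$-mer repeats in $\mathbf s(\sigma)$. A ball of radius $D$ contains at most four of its $K$-mers. If it contains more than one, they lie inside blocks of one variable, at a common offset.*

*Proof.* Let $w$ be a substring of length $K-1$ or $K$.

If $w$ crosses a boundary between blocks, it contains a whole entry or exit, since $K-1\ge2(\tau+3E)$. A substring within distance $2D$ of $w$ has the same tag there, and also the same three bits, since $E>2D$. Each entry and exit occurs once, so that substring starts at the same position as $w$.

If $w$ lies inside a block of $v$, it contains $T'_v\,b_1^Db_2^D$ and at least one end letter of the core. Every substring within distance $2D$ is therefore at the same offset in one of the eight blocks of $v$. These eight substrings are distinct, because $(a,b)$ determines the block and so does $(b,c)$.

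Complementing all four bits preserves parity and splits the eight substrings into four pairs. The members of a pair differ in at least $2D+1$ places, so a ball of radius $D$ contains at most one of each pair. ∎

For a solution $\sigma$, Claim 2 gives $\ell_{\rm crit}\le K-1$ and $M_{\mathbf s(\sigma)}(D,K)\le4$. Thus $\tilde\ell_{\rm crit}\le K-1+4D=L$.

**The read set.** Exactly $4D$ reads contain a given core, and they have only zeros outside it. Order them by starting position and split them into four groups of $D$. In the respective groups, erase the core's letter $a$, its run $b_1^D$, its run $b_2^D$, and its letter $c$. Erase nothing else. This satisfies (a) and (b).

As the block ranges over the eight blocks of $v$, any three of the bits take each value in $\{0,1\}^3$ once. Hence the multiset of these erased reads does not depend on $\sigma$.

For each connection, consider the stretch from the second letter of the preceding core to the next-to-last letter of the following core. It is determined by the connected exit and entry. A substring of length at least $K$ that contains no whole core lies in exactly one such stretch. So the remaining reads do not depend on $\sigma$, and neither do the $K$-mers other than cores.

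We can therefore compute $\mathcal R$ from an arbitrary assignment. Since $\sigma_v$ is the parity of any core of $v$, (E1) and (E2) hold.

**Other consistent sequences.** Let $\sigma$ be a solution, put $\mathbf s=\mathbf s(\sigma)$, and let $\mathbf t$ be consistent with an arbitrary $\mathcal R_{L,D}(\mathbf s)$. We prove (E3) in four steps.

*Step 1: No $K$-mer occurs twice in $\mathbf t$.* By Lemma 1 and Claim 2, $N(x)\le W+3D<2W$ for every $x$.

*Step 2: A $K$-mer $x$ of $\mathbf t$ that is absent from $\mathbf s$ is a core of the opposite parity. Its pile takes $D$ windows from each of the four cores of $\mathbf s$ that differ from it in one bit.*

As in Lemma 1, at most four positions of $\mathbf s$ supply windows to the pile of $x$, each supplying at most $D$. The pile has $4D$ windows. So there are exactly four suppliers, with words $y_1,\dots,y_4$, and each supplies exactly $D$.

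A coordinate where $y_i$ differs from $x$ is erased in all $D$ windows from $y_i$. By (b) for $\mathbf t$, at most one $y_i$ differs from $x$ at any coordinate. In particular, $x$ is the coordinatewise majority of the $y_i$.

By Claim 2, the $y_i$ lie at a common offset in blocks of one variable. Each coordinate is therefore either constant or a copy of one of the four bits. Each bit distinguishes at most one $y_i$ from $x$. All four words differ from $x$, so all four bits are present, and each $y_i$ differs from $x$ in exactly one of them. The only $K$-mer of a block that contains copies of both $a$ and $c$ is the core. This proves Step 2.

*Step 3: $\mathbf t$ contains every non-core $K$-mer of $\mathbf s$. At each crossing, it contains either the two cores of $\mathbf s$ or the two cores of the opposite parity.*

The $K$-mer preceding a core in $\mathbf t$ has its tag at the wrong offset to be a core. By Step 2 it belongs to $\mathbf s$, and by Claim 2 it is determined by the values $(v,a,b)$ of the core. Step 1 now shows that $\mathbf t$ has at most one core for each $(v,a,b)$. Symmetrically, it has at most one for each $(v,b,c)$.

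Thus $\mathbf t$ has at most $8n$ cores. Its other $K$-mers are distinct non-core $K$-mers of $\mathbf s$, of which there are $G-8n$. Since $\mathbf t$ has $G$ $K$-mers, both bounds are attained. The cores at each crossing therefore match the two values of $a$ bijectively to the two values of $c$. Call the crossing *kept* if these are the cores of $\mathbf s$, and *swapped* otherwise.

*Step 4: The four crossings of a variable are all kept or all swapped.*

Otherwise some $(v,b)$ is swapped and some $(v,b')$ is kept, with $b,b'$ differing in one bit. Two cores of $v$ in $\mathbf s$ with different values of $b$ differ in a run of length $D$ and in another bit, so their distance exceeds $D$. The two piles of $\mathbf t$ at $(v,b')$ can therefore draw only on the two piles of $\mathbf s$ at $(v,b')$, and they use all $2W$ of those windows. But by Step 2, a swapped core at $(v,b)$ also takes some of them, a contradiction.

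By Steps 3 and 4, $\mathbf t$ has the same $K$-spectrum as $\mathbf s(\sigma')$ for some assignment $\sigma'$. By Claim 2, each of these $K$-mers has one possible successor. Hence $\mathbf s(\sigma')$ is a single cycle and equals $\mathbf t$. Claim 1 shows that $\sigma'$ is a solution. This proves Lemma 4. ∎

### C. Hardness with Long Reads

We prove Lemma 5. Each variable now occupies a long stretch of the genome. We add many near-copies of these stretches, so that an erased read can be attributed to either of two neighboring copies. This hides the assignment even from long reads, while short reads already enforce all the constraints.

**Classes.** Partition the $2n$ literals in three ways, and give each class a *quota*:

- $\Pi_1$ has the classes $\{v,\bar v\}$, with quota 1.
- $\Pi_2$ has the classes $\{v,\overline{\pi(v)}\}$, with quota 1.
- $\Pi_3$ has each clause, with quota 1, and the set of its three negations, with quota 2.

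An assignment is a solution exactly when every class contains its quota of true literals. Name the classes of each partition by words in $\{1,2\}^R$ at pairwise distance greater than $D$. The length $R=(D+1)\lceil\log_2 2n\rceil$ suffices.

**Frames.** A *frame* is a *header* of length $h$ followed by $3J$ letters called *marks*, indexed by $\{1,2,3\}\times\mathbb Z_J$. A header is a tag followed by three *fields* of length $R$. Put
$$F=h+3J,\qquad D_0=3\lfloor D/3\rfloor,\qquad \ell=7J,\qquad L=D_0J.$$
Then $L/\ell\ge(D-2)/7\ge D/9$.

The number of tags used below is polynomial in $n$, $D$ and $J$, so $h=O(D\log(nDJ))$. We can thus choose a polynomially bounded $J$ with
$$J\ge2h+(2h+2)D.\tag{4}$$
Since $L\le(D_0/3)F$, a read of length $L$ contains at most $D_0/3$ copies of any given position within a frame. It also extends at most $D$ frames beyond the one in which it starts.

**Strands.** Put $B=D+1$ and $f_{\max}=4B+D$. Assign a tag to each *address* $f=1,\dots,f_{\max}$, and call $f$ *open* if $B<f\le3B+D$.

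The *strand* $X_\lambda$ of a literal $\lambda$ has one frame for each address, in order, with all marks 0. Field 1 always names the class of $\lambda$ in $\Pi_1$. At open addresses, fields 2 and 3 name its classes in $\Pi_2$ and $\Pi_3$. Elsewhere they equal $1^R$. Thus $X_v$ and $X_{\bar v}$ differ only at open addresses, where field 3 tells them apart.

For $z=1,2,3,4$, *zone* $z$ consists of the addresses $(z-1)B<f\le zB$. Set $\kappa(z)=1,2,3,1$, respectively. Take a zone $z$ and a class $\{\lambda_1,\dots,\lambda_r\}$ of $\Pi_{\kappa(z)}$. For each $i\le r$, $j\in\mathbb Z_J$ and $0\le m\le2R$, build a *helper* strand $H_{i,j,m}$ as follows:

1. Copy the frames of $X_{\lambda_i}$ with addresses $(z-1)B<f\le zB+D$.
2. In each frame, set mark $(i,j)$ to 1 if $z$ is odd and to 2 if $z$ is even.
3. In each frame, overwrite with 0 the first $m$ of the $2R$ letters in the two fields other than $\kappa(z)$.

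The notation suppresses the zone and class. Helpers of zones 2 and 3 use only open addresses, so field $\kappa(z)$ of a helper always names its class.

The genome $\mathbf s(\sigma)$ lists all helpers and one *slot* per variable in a fixed cyclic order. The slot of $v$ holds $X_\lambda$ for the true literal $\lambda\in\{v,\bar v\}$. Each helper and slot is preceded by a *separator*, which is a frame with its own tag and zeros elsewhere.

A helper frame is identified within $\mathbf s(\sigma)$ by its header and its nonzero mark. The address and the mark's letter give $z$, because helpers of zones $z$ and $z+2$ share no address. Field $\kappa(z)$ gives the class, the mark's position gives $(i,j)$, and the zeros in the fields give $m$.

Slot frames have zero marks and are distinguished by their address and field 1. So all frames are distinct. Every $(\ell-1)$-mer contains a whole frame, and hence none repeats.

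**The read set.** Number the positions in all strands so that equal addresses are aligned. Take a position $p$ in a frame of zone $z$, put $j=p\bmod J$, and take a class of $\Pi_{\kappa(z)}$. Write $H_{i,j,-1}=X_{\lambda_i}$. Include the following reads:

- For each $i$ and each $0\le m\le2R$, the *link* $(i,m)$. This is the $L$-mer of $H_{i,j,m}$ at $p$, erased wherever it differs from that of $H_{i,j,m-1}$.
- As many *root* reads as the quota of the class. A root is the $L$-mer of $H_{i,j,2R}$ at $p$ with all marks $(1,j),(2,j),(3,j)$ erased. It does not depend on $i$.

Let $\sigma$ be a solution. If $\lambda_i$ is false, attribute each link $(i,m)$ to $H_{i,j,m}$. If $\lambda_i$ is true, attribute it to $H_{i,j,m-1}$, and attribute a root to $H_{i,j,2R}$. The quota provides exactly the number of roots needed. Every slot and every helper of zone $z$ with index $j$ thus receives its read at $p$.

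Leave all remaining reads unerased. A read that meets an open frame of a slot starts in that slot, in one of the four zones, and has already been included. The remaining reads therefore do not depend on $\sigma$.

Each read erases copies of at most three frame positions, so it has at most $D_0$ erasures. A letter of a helper with index $j$, or a mark $(i,j)$ of a slot, is erased only in reads with $p\equiv j\pmod J$. At most $L/J=D_0$ such reads cover it, and no other letter is erased. So (a) and (b) hold, giving (E1) and (E2).

**Other consistent sequences.** Let $\sigma$ be a solution, put $\mathbf s=\mathbf s(\sigma)$, and let $\mathbf t$ be consistent with an arbitrary $\mathcal R_{\ell,D}(\mathbf s)$. The reads now have the shorter length $\ell$.

Choose at most $2h+2$ letters of $\mathbf t$ within a stretch of length $2F$. By (4), that stretch is covered by
$$\ell-2F+1=J-2h+1>(2h+2)D$$
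reads. One of them erases none of the chosen letters, so these letters occur in $\mathbf s$ with the same spacing. The same holds with $\mathbf s$ and $\mathbf t$ exchanged.

In particular, the header of the first separator occurs in $\mathbf t$. Cut $\mathbf t$ into frames of length $F$ starting there. Tags in $\mathbf s$ occur only at the starts of frames, so by induction every frame of $\mathbf t$ begins with a header of $\mathbf s$. Moreover:

> **(P)** For consecutive frames $A,A'$ of $\mathbf t$ and any mark positions $e,e'$, some consecutive frames of $\mathbf s$ agree with $A$ on its header and at $e$, and with $A'$ on its header and at $e'$.

A frame of $\mathbf t$ with a separator's header equals that separator, by (P) and uniqueness of its tag. If $A$ is a separator or a helper frame of $\mathbf s$, then $A'$ is its successor in $\mathbf s$. For a helper frame, this follows by taking $e$ to be its nonzero mark and letting $e'$ vary. Hence $\mathbf t$ follows $\mathbf s$ until it has read the first frame of a slot.

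**Claim 3.** *On entering the slot of $v$, the sequence $\mathbf t$ spells $X_v$ or $X_{\bar v}$, followed by the separator after that slot.*

*Proof.* Suppose that the current frame $A$ has address $f$, zero marks, and field 1 naming $\{v,\bar v\}$. This is true of the first frame. Consider the next frame $A'$.

If $A'$ is a separator, the pair of frames in (P) is unique, so $A$ equals the frame preceding that separator in $\mathbf s$. Its zero marks and field 1 show that it is the last frame of the slot of $v$. In particular, $f=f_{\max}$.

Otherwise every pair in (P) lies within a single slot or helper. Along any such strand, addresses increase by one, and the marks and field 1 are constant. Fields 2 and 3 are constant on each of the three ranges before, within and after the open addresses. By (P), the step from $A$ to $A'$ obeys the same rules.

Thus $\mathbf t$ runs through the addresses $1,\dots,f_{\max}$ with zero marks and then reaches the correct separator. Its first and last frames are those of the slot, so its frames before and after the open range are correct.

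In the open range its three fields are constant. Address $2B$ occurs in $\mathbf s$ only in slots and helpers of zone 2, so field 2 contains no zero. Address $3B$ occurs only in slots and helpers of zone 3, so field 3 contains no zero. The header at address $2B$ therefore has no overwritten letter. Since it occurs in $\mathbf s$, it is the header of some $X_\lambda$, and field 1 forces $\lambda\in\{v,\bar v\}$. ∎

It follows that $\mathbf t=\mathbf s(\sigma')$ for some assignment $\sigma'$. It remains to check the quotas.

The reads pair the $\ell$-mers of $\mathbf s$ bijectively with those of $\mathbf t$, and paired words differ in at most $D$ places. Fix $z\in\{2,3\}$. An $\ell$-mer beginning with the tag of address $zB$ is paired with another such $\ell$-mer. At this address, field $z$ is always a complete name. Distinct names differ in more than $D$ places, so the two names agree.

Each class of $\Pi_z$ is therefore named equally often at address $zB$ in $\mathbf s$ and in $\mathbf t$. The helpers are the same in both, so the class has equally many true literals under $\sigma$ and $\sigma'$. The quotas of $\Pi_1$ hold for every assignment. Hence $\sigma'$ is a solution, which proves (E3) and Lemma 5. ∎

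## VII. Concluding Remarks

Unless NP = RP, adversarial erasures separate unique assembly from efficient assembly, even with one erasure per read and per base. The condition $L>\tilde\ell_{\rm crit}$ of [5] rules out this separation, and the condition $L\ge\tilde\ell_{\rm crit}$ does not. This is a worst-case statement: particular genomes may be easy to assemble from much shorter reads.

The results also bear on the suggestion in [5] that global error correction may outperform local correction. Above $\tilde\ell_{\rm crit}$, no global arrangement of the reads is needed, since each multiplicity follows from a count of compatible windows. At $\tilde\ell_{\rm crit}$, deciding which $K$-mers are present can require solving an arbitrary Boolean constraint system.

Several questions remain. The running time in Theorem 2 is far from practical, and a nearly linear dependence on $G$ would be valuable. We have not shown that reads of length $O(D)\,\ell^*$ permit efficient assembly of genomes with arbitrarily long repeats. Finally, the score in Lemma 2 uses the known locations of the erasures, so substitution errors need a separate argument.
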